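\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}

\begin{document}
\title[Universal approximation by sorting]{Sorted sample points and constructive universal approximation with two hidden layers}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short constructive proof that networks with two hidden layers, with sigmoidal or ReLU activation, are dense in $C(K)$ for every compact $K\subset\mathbb R^n$. Sort a finite sample of $K$ by distance from the origin, attach one half-space to each point, and clip the running sums of the corresponding neurons. The increments form an exact partition of unity with small supports, so the approximating network is given by one formula. The proof uses only compactness, uniform continuity and the expansion of $\|x-p\|^2$. For finite $K$, the same ordering gives exact interpolation with one hidden layer.
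\end{abstract}

\maketitle

\section{Introduction}

By the universal approximation theorem \cite{cybenko,hornik,leshno,pinkus}, every continuous function on a compact set $K\subset\mathbb R^n$ is a uniform limit of neural networks with one hidden layer. In one variable this is easy, because a sum of steep sigmoids is nearly a staircase. The difficulty is the passage to several variables. The familiar short proofs delegate it to a general theorem: either Stone--Weierstrass, or Hahn--Banach together with the Riesz representation theorem and uniqueness of Fourier transforms.

With more layers one can argue directly, and this has been done in several ways. First, one can build a tower over each cell of a grid. This readily gives approximation in $L^1$ \cite[Theorem 2.2]{survey}, but uniform approximation needs a further device near the cell boundaries, such as the averaging over shifted grids sketched in \cite{nielsen}. Constructions with two hidden layers and uniform error bounds are given in \cite{ito} for cubes and in \cite{hidalgo} for triangulated spaces. Second, for ReLU one can pass through piecewise linear functions, whose exact representation with two hidden layers is a much harder problem (see \cite{wang,zimmermann}). Third, one can separate closed sets. Monico \cite{monico} obtained in this way an elementary proof by contradiction for three hidden layers, and suggested that a similar technique might reach two. Sung \cite{sung} treats two hidden layers, an arbitrary compact set, and both sigmoidal and ReLU activations. That argument separates a point from a closed set by averaging over $SO(n)$, discretizes the average, separates two sets by a covering argument, and ends with a Tietze-type iteration.

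In this paper we prove the main theorem of \cite{sung}, Theorem 4.1 there, by writing down a partition of unity. We list sample points of $K$ from the outside inwards. Each sample point $p$ determines a half-space with normal $p$, whose boundary passes just on the inner side of $p$. Such a half-space may contain much of $K$, but the part not already covered by earlier half-spaces lies close to $p$. The first hidden layer detects the half-spaces, the second detects their successive unions, and the output layer takes differences. The differences are nonnegative and telescope to $1$, even where neurons are only partly switched on. Hence boundaries need no separate treatment, and there is no averaging, no iteration and no appeal to another approximation or extension theorem. The whole passage to several variables is the few lines of Lemma \ref{partition}.

The ingredients have precedents. Removing small slices by half-spaces is the idea of dentability in Banach space theory (see \cite{raja}). Classifying a point by the first test that it passes is the idea of decision lists \cite{rivest} and of sequential learning of perceptrons \cite{marchand}. Geometrically, the closest works are those of Hanin and Sellke \cite{hanin} and of Kim, Min and Park \cite{kim}. They too add or remove small pieces one at a time, but in narrow networks whose depth grows with the number of pieces. Telescoping is a standard way to obtain partitions of unity \cite[Theorem 2.13]{rudin}, and Lemma \ref{staircase} is classical (compare \cite[Lemma A.2]{hornik}). What we add is that sorting any fine sample by norm already produces small slices, and that clipped running sums handle all of them at once in two hidden layers. We have not found this argument in the literature. Like \cite{sung}, it does not recover the theorem for one hidden layer on a general compact set, and we do not claim that the widths are optimal.

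\section{Preliminaries}

Let $K\subset\mathbb R^n$ be nonempty and compact, and let $C(K)$ be the space of continuous functions $K\to\mathbb R$ with the supremum norm $\|\cdot\|_\infty$. The activation is either the ReLU function $\tau(t)=\max(0,t)$ or a \emph{sigmoidal} function $\sigma$, that is, a bounded, continuous, strictly monotone function on $\mathbb R$.

We use the notation of \cite{monico,sung}. The space $\mathcal N_1$ consists of the affine functions on $K$. The space $\mathcal N_{k+1}$ is the linear span of the constants and the functions $\sigma\circ g$ (respectively $\tau\circ g$) with $g\in\mathcal N_k$. Thus $\mathcal N_2$ and $\mathcal N_3$ are the networks with one and two hidden layers.

Replacing $\sigma$ by $a+b\sigma$ with $b\ne0$ does not change these spaces, so we assume that $\sigma$ increases from $0$ at $-\infty$ to $1$ at $+\infty$. A dilation of $\mathbb R^n$ preserves the class of affine functions, so we also assume that
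$$\|x\|\le1\quad\text{for all }x\in K,$$
where $\|\cdot\|$ is the Euclidean norm. The only geometry that we need is the identity
\begin{equation}\label{square}
\|x-p\|^2=\bigl(\|x\|^2-\|p\|^2\bigr)+2\,p\cdot(p-x).
\end{equation}

Finally, the \emph{ramp} is the function
$$r(t):=\tau(t)-\tau(t-1).$$
It equals $0$ for $t\le0$, equals $t$ on $[0,1]$, and equals $1$ for $t\ge1$. In particular it is nondecreasing and $1$-Lipschitz.

\section{Partition and staircase lemmas}

Fix $\delta>0$. By compactness there are $p_1,\dots,p_N\in K$ such that every point of $K$ is within distance $\delta$ of one of them. Number them so that
$$\|p_1\|\ge\|p_2\|\ge\dots\ge\|p_N\|.$$
Put $G_0:=0$ and, for $1\le i\le N$,
\begin{equation}\label{layers}
u_i(x):=r\Bigl(2-\frac{p_i\cdot(p_i-x)}{\delta}\Bigr),\qquad G_i:=r(u_1+\dots+u_i).
\end{equation}
These are the two hidden layers.

\begin{Lemma}\label{partition}
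The functions $w_i:=G_i-G_{i-1}$, $1\le i\le N$, are nonnegative and sum to $1$ on $K$. If $x\in K$ and $w_i(x)>0$, then $\|x-p_i\|^2<6\delta$.
\end{Lemma}
\begin{proof}
Since $u_i\ge0$ and $r$ is nondecreasing, $w_i\ge0$. Given $x\in K$, choose $j$ with $\|x-p_j\|\le\delta$. Then $p_j\cdot(p_j-x)\le\delta$, so $u_j(x)=1$, and hence $G_i(x)=1$ for all $i\ge j$. In particular $\sum_iw_i(x)=G_N(x)=1$.

If $w_i(x)>0$, then necessarily $i\le j$ and $u_i(x)>0$. These two facts give, respectively,
$$\|x\|^2-\|p_i\|^2\le\|x\|^2-\|p_j\|^2=(x+p_j)\cdot(x-p_j)\le2\delta$$
and $p_i\cdot(p_i-x)<2\delta$. By (\ref{square}), $\|x-p_i\|^2<6\delta$.
\end{proof}

This is all that is needed for ReLU. For a sigmoidal activation we imitate the ramp by a staircase.

\begin{Lemma}\label{staircase}
Let $m$ be a positive integer, and take $\lambda>0$ so large that $\sigma(-\lambda/2)\le1/m$ and $\sigma(\lambda/2)\ge1-1/m$. Then
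$$s(t):=\frac1m\sum_{k=1}^m\sigma\bigl(\lambda(mt-k)\bigr)$$
satisfies $|s(t)-r(t)|\le3/m$ for all $t\in\mathbb R$.
\end{Lemma}
\begin{proof}
Replace the $k$-th summand by $1$ if $k\le mt$, and by $0$ otherwise. At most one $k$ has $|mt-k|<1/2$, and its summand changes by at most $1$. Every other summand changes by at most $1/m$. So the average changes by at most $2/m$. The new average is $\lfloor m\,r(t)\rfloor/m$, which is within $1/m$ of $r(t)$.
\end{proof}

\section{Main Theorem}

\begin{Theorem}\label{main}
Let $K\subset\mathbb R^n$ be compact, and let the activation be sigmoidal or ReLU. For every $f\in C(K)$ and every $\epsilon>0$ there is $\hat f\in\mathcal N_3$ with $\|f-\hat f\|_\infty<\epsilon$.
\end{Theorem}
\begin{proof}
By uniform continuity, choose $\delta>0$ such that $|f(x)-f(y)|\le\epsilon/2$ whenever $x,y\in K$ and $\|x-y\|^2<6\delta$. With $p_i$ and $G_i$ as in Section 3, set
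\begin{equation}\label{network}
F:=\sum_{i=1}^Nf(p_i)\,(G_i-G_{i-1}).
\end{equation}
By Lemma \ref{partition}, for every $x\in K$,
$$|f(x)-F(x)|\le\sum_{i=1}^N|f(x)-f(p_i)|\,w_i(x)\le\frac\epsilon2 .$$
For ReLU we have $u_i\in\mathcal N_2$ and $G_i\in\mathcal N_3$ by the definition of $r$, so we take $\hat f:=F$.

For $\sigma$, fix an integer $m>12N(N+1)\|f\|_\infty/\epsilon$ and take $s$ from Lemma \ref{staircase}. Replacing $r$ by $s$ in both places in (\ref{layers}) gives functions $\hat u_i\in\mathcal N_2$ and $\hat G_i\in\mathcal N_3$, with $\hat G_0:=0$. Let $\hat f\in\mathcal N_3$ be the corresponding sum (\ref{network}). Since $r$ is $1$-Lipschitz and $|s-r|\le3/m$ on all of $\mathbb R$,
$$|\hat G_i-G_i|\le\frac3m+\sum_{k=1}^i|\hat u_k-u_k|\le\frac{3(N+1)}m .$$
Therefore $\|\hat f-F\|_\infty\le6N(N+1)\|f\|_\infty/m<\epsilon/2$, and $\|f-\hat f\|_\infty<\epsilon$.
\end{proof}

The size of the network can be read off from (\ref{layers}). Each hidden layer has $2N$ neurons for ReLU and $mN$ neurons for $\sigma$. If the sample is a maximal subset of $K$ with mutual distances greater than $\delta$, then the balls of radius $\delta/2$ about its points are disjoint, and comparing volumes gives $N\le(1+2/\delta)^n$. Once $\delta$ and $m$ are fixed, the hidden layers do not depend on $f$, which enters only through the values $f(p_i)$ in the output weights.

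\section{Proof for finite $K$}

For finite $K$, Sung \cite[Theorem 5.1]{sung} shows that one hidden layer suffices. In fact exact interpolation is known to be possible (see \cite[Section 5]{pinkus}), and it follows from the same ordering.

\begin{Theorem}
Let $K\subset\mathbb R^n$ be finite, and let the activation be sigmoidal or ReLU. Then $\mathcal N_2=C(K)$.
\end{Theorem}
\begin{proof}
List the distinct points of $K$ so that $\|p_1\|\ge\dots\ge\|p_N\|$. For $j>i$, (\ref{square}) gives $2\,p_i\cdot(p_i-p_j)\ge\|p_j-p_i\|^2>0$. Let $\varphi:=\sigma$ in the sigmoidal case and $\varphi:=r$ in the ReLU case, and define $h_i\in\mathcal N_2$ by
$$h_i(x):=\varphi\bigl(1-\lambda\,p_i\cdot(p_i-x)\bigr).$$
The matrix $(h_i(p_j))_{i,j}$ has entries in $[0,1]$, and its diagonal entries equal $\varphi(1)>0$. Its entries above the diagonal tend to $0$ as $\lambda\to\infty$, so its determinant tends to $\varphi(1)^N\ne0$. Hence $h_1,\dots,h_N$ form a basis of $C(K)$ for all large $\lambda$.
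\end{proof}

\end{document}
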